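\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Constraint Violation for Scale-Free Regret Bounds in\\
Online Convex Optimization with Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much constraint violation is needed to obtain scale-free regret in online convex optimization with adversarial constraints. A regret bound is called \emph{scale-free} if it is homogeneous in the observed cost gradients, as is the AdaGrad bound $O(\sqrt{\sum_t\|\nabla f_t\|^2})$. Sarkar and Sinha (2025) obtained $O(\sqrt t)$ regret and $\tilde O(\sqrt t)$ cumulative violation without knowing the horizon. We show that not knowing the scale of the costs has a polynomial price. In dimension $d\ge2$, the smallest violation compatible with the AdaGrad bound is $\tilde\Theta(T^{(d-1)/(d+5)})$. This exceeds $\sqrt T$ from $d=8$ on, and it is linear once $d\ge\log T$. If the regret need only adapt to the largest gradient, the answer is $\tilde\Theta(\min\{\sqrt d\,T^{(d-1)/(2d+6)},T^{3/4}\})$. More generally, in fixed dimension, a single combinatorial index gives the optimal violation for every regret bound that is a monotone norm of the gradient magnitudes. One anytime algorithm attains all of these rates.

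We also characterize the attainable dynamic regret bounds that weight each gradient by the running path length, and we find the optimal violation for scale-free optimistic regret.
\end{abstract}

\section{Introduction}
We study Constrained Online Convex Optimization (COCO). On each round a learner picks a point in a convex set of diameter $D$, and only then sees a convex cost and a convex constraint. It wants small regret against the points that satisfy all constraints, and small cumulative constraint violation (CCV).

\citet{sinha2024} obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV for a known horizon $T$. \citet{sarkar2025} then set out to remove the quantities that such an algorithm must know in advance. Using time-varying Lyapunov functions, they dispensed with the horizon at a logarithmic cost, and they applied the same method to the path length and the prediction error.

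Their algorithms still take a Lipschitz constant as input and normalize the costs by it. If the actual costs are much smaller, the regret bound does not shrink in proportion. This looks like a minor defect. Their own subroutine, \textsf{AdaGrad}, needs no such input and has regret $O(D\sqrt{\sum_{\tau\le t}G_\tau^2})$, where $G_\tau$ is the norm of the $\tau$-th gradient. It is therefore natural to ask: can a COCO algorithm adapt to the scale of the costs in the same way and keep $\tilde O(\sqrt t)$ CCV?

In this paper, we show that in general it cannot, and we find the CCV that is attainable instead. The horizon doubles only $\log T$ times, but the scale of the costs may double polynomially many times. Each large increase makes the learner's past performance irrelevant. The learner must then approach the boundary of the feasible set again, where a new constraint can be placed. Table~\ref{tab} lists the resulting rates.

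\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Required regret & Optimal CCV for all $d\ge2$ & $d=2$ & Large $d$\\
\midrule
$O(\sqrt t\,\max_{\tau\le t}G_\tau)$ & $\tilde\Theta\big(\min\{\sqrt d\,T^{\frac{d-1}{2d+6}},\,T^{3/4}\}\big)$ & $\tilde\Theta(T^{1/10})$ & $\Theta(T^{3/4})$\\[3pt]
$O\big((\sum_{\tau\le t}G_\tau^2)^{1/2}\big)$ & $\tilde\Theta\big(T^{\frac{d-1}{d+5}}\big)$ & $\tilde\Theta(T^{1/7})$ & $\Theta(T)$\\[3pt]
$O(\sqrt{\mathcal E_t(f)})$ & $\Theta\big(T^{\frac{d-1}{d+1}}\big)$ & $\Theta(T^{1/3})$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\caption{Optimal CCV on the unit ball. Here $\mathcal E_t(f)$ is the cumulative squared error in predicting the cost gradients. The notation $\tilde\Theta$ hides powers of $\log T$ and no dependence on $d$.}
\label{tab}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item For every regret bound given by a monotone norm of $(G_1,\dots,G_t)$, we define an index $H_T$ and prove that the optimal CCV in fixed dimension is $\tilde\Theta((1+H_T)^{(d-1)/(d+1)})$ (Theorem~\ref{thm:index}).
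\item For a family of bounds that interpolates between the first two rows of Table~\ref{tab}, we determine the optimal CCV jointly in $d$ and $T$ (Theorem~\ref{thm:rates}). These lower bounds hold for randomized learners that know $T$. The matching algorithm knows neither $T$ nor any Lipschitz constant.
\item We find the limits of the two extensions in \citet{sarkar2025}. A weight depending on the running path length can be placed inside the \textsf{AdaGrad} sum if and only if its reciprocal is integrable, which rules out the weight stated there (Theorem~\ref{thm:dyn}). The additive constant in their optimistic regret bound cannot be removed for $d\ge4$ (Theorem~\ref{thm:opt}).
\end{itemize}

\section{Related Works}
\citet{mannor2009} showed that a benchmark satisfying the constraints only on average is unattainable, so later work compares against points that are feasible on every round. With $O(\sqrt T)$ regret, \citet{guo2022} obtained $O(T^{3/4})$ CCV and \citet{sinha2024} obtained $O(\sqrt T\log T)$. The latter paper also proves an $\Omega(\sqrt T)$ lower bound, in a dimension that grows with $T$. \citet{lekeufack2024} added predictions, and \citet{sinha2025} traded regret for CCV through a reduction to experts. For gradient descent with projection onto the past constraints \citep{vaze2025}, the CCV is $O(T^{1/3})$ in the plane \citep{bala2026a} and $O(\sqrt T)$ in fixed dimension \citep{sarkar2026}, and it can be $\Omega(T^{(d-1)/(2d)})$ \citep{bala2026b}. \citet{chakra2026} obtained $O(\sqrt{Td\log d})$ regret and CCV by chasing nested bodies. The first two rows of Table~\ref{tab} include upper bounds of $\tilde O(T^{1/10})$ and $\tilde O(T^{1/7})$ in the plane, and the first row improves on these results in every fixed dimension, although our regret requirement is stronger.

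Without constraints, scale-free regret costs only a constant factor on bounded domains \citep{duchi2011,orabona2018}. On unbounded domains, \citet{cutkosky2017} used rapidly growing gradients to prove an impossibility result. Our domains are bounded, and the obstacle comes from the constraints.

We borrow several ideas. Points on concentric spheres that can be cut off one at a time were used by \citet{bala2026b} against one particular algorithm. An adversary that waits for the learner to approach a target before cutting it off appears in the logarithmic movement lower bounds of \citet{krishna2026} and \citet{chakra2026}. The latter also use the reduction from a randomized policy to its mean. Our algorithm combines exponential weights with a Gaussian prior \citep{hoeven2018} and the center-of-gravity cutting method \citep[see][]{bertsimas2004}. Lemma~\ref{lem:caps} extends the planar area--perimeter argument of \citet{bala2026a} by passing to a parallel body, a classical device in polytope approximation \citep{dudley1974}.

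\section{Problem formulation}\label{sec:problem}
Let $\X\subset\R^d$ be a convex body of diameter $D$, with $d\ge2$ except in Section~\ref{sec:dyn}. On round $t$ the learner plays $x_t\in\X$, and the adversary reveals subdifferentiable convex functions $f_t,g_t:\X\to\R$. The subgradients of $g_t$ have norm at most $G$. For the costs, we write $\ell_t=\nabla f_t(x_t)$ and $G_t=\|\ell_t\|$. The sets $\X_t^\star=\{u\in\X:g_\tau(u)\le0\ \forall\tau\le t\}$ are assumed non-empty, and
\[
\Reg_t=\sup_{u\in\X_t^\star}\sum_{\tau\le t}\big(f_\tau(x_\tau)-f_\tau(u)\big),
\qquad
\CCV_t=\sum_{\tau\le t}\big(g_\tau(x_\tau)\big)^+ .
\]

A \emph{budget} is a sequence of norms $A_t$ on $\R^t$, each coordinatewise non-decreasing on $\R_+^t$, such that
\[
\|\gamma\|_2\le A_t(\gamma)\le A_{t+1}(\gamma,0)\qquad\text{for all }\gamma\in\R_+^t .
\]
The first inequality loses nothing up to a constant, since random signs force that much regret without any constraints. When no argument is shown, $A_t$ means $A_t(G_1,\dots,G_t)$, which is non-decreasing in $t$. A policy is \emph{$C$-adaptive} to the budget if
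\[
\Reg_t\le C\,D\,A_t\qquad\text{for every input and every }t .
\]
Thus regret is measured in the units of the costs, and violation in the units of the constraints. The main examples are the \emph{power-mean budgets}
\[
A_t(\gamma)=t^{1/2-1/p}\|\gamma\|_p,\qquad 2\le p\le\infty,\qquad\text{with }q\in[1,2]\text{ defined by }1/p+1/q=1 .
\]
The case $p=2$ is the \textsf{AdaGrad} bound, and $p=\infty$ is adaptation to an unknown Lipschitz constant of the costs. We let $\CCV_T^\star$ denote the infimum, over $C$-adaptive policies on the unit ball $\B$, of the worst-case $\CCV_T$ with $G=1$.

The \emph{capacity} of an interval of rounds is the largest total gradient magnitude it can carry on a unit budget:
\[
\mathrm{cap}([s,t])=\max\Big\{\sum_{\tau=s}^t\gamma_\tau:\ \gamma\in\R_+^t,\ A_t(\gamma)\le1\Big\}.
\]
Let $M_T(r)$ be the largest number of disjoint intervals in $[1,T]$ that each have capacity at least $r$. The \emph{index} of the budget is
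\[
H_T=\max\big\{k\in\{0,1,2,\dots\}:\ M_T\big(k^{2/(d+1)}\big)\ge k\big\}.
\]

\section{Tight bounds on Cumulative Constraint Violation}

\subsection{Technical Overview}
On an interval of capacity about $r$, a sufficiently large linear cost forces any adaptive policy to come within $1/r$ of the best feasible value. A new constraint can then cause a violation of $1/r$. The horizon contains $M_T(r)$ such intervals, and the ball has room for about $r^{(d+1)/2}$ such constraints. The index $H_T$ is the point at which these two counts agree.

To match this, our algorithm plays the mean of a log-concave distribution on the points not yet excluded. A violated constraint removes a constant fraction of this distribution, and this lowers the regret bound against the remaining points. After boundedly many violations (polynomially many in $d$ and $\log t$), the regret of the current phase is negative. The algorithm can then forget the costs and return to the center at no charge. A phase whose actions come very close to the boundary must occupy an interval of large capacity, so there are few such phases. In the other phases every violation removes a deep cap, so there are few such violations.

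\subsection{Preliminaries: Log-Concave Measures and Nested Convex Sets}
Let $\mu$ have mean $\bar x$ and density proportional to $\exp(-\beta(\ip{\theta}{x}+\|x\|^2/2))$ on a convex body. We use two published facts.
\begin{itemize}
\item[(F1)] Under a log-concave distribution, every halfspace containing the mean has probability at least $1/e$ \citep[Lemma 5.12]{lovasz2007}.
\item[(F2)] The covariance of $\mu$ is at most $\beta^{-1}I$ \citep{brascamp1976}. This holds for every $\theta$, so it bounds the Hessian of the cumulant generating function. Hence $\log\E_\mu e^{\ip{y}{x-\bar x}}\le\|y\|^2/(2\beta)$ for all $y$.
\end{itemize}
Write $h_K(a)=\max_{x\in K}\ip{a}{x}$, and let $W_K(a)=h_K(a)+h_K(-a)$ be the width. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:caps}
Let $\B\supseteq K_1\supseteq K_2\supseteq\cdots$ be non-empty compact convex sets. Suppose that $h_{K_i}(a_i)-h_{K_{i+1}}(a_i)\ge\Delta_i$ for unit vectors $a_i$ and numbers $\Delta_i\in[0,1]$. Then $\sum_i(\Delta_i/9)^{(d+1)/2}\le1$. Consequently, any $N$ of the $\Delta_i$ sum to at most $9N^{(d-1)/(d+1)}$.
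\end{lemma}

\begin{lemma}\label{lem:depth}
Let $K$ be a convex body of diameter at most $1$, and let $V$ be $\Lambda$-Lipschitz on $K$. The mean $\bar x$ of the density proportional to $e^{-V}$ on $K$ satisfies $h_K(a)-\ip{a}{\bar x}\ge W_K(a)/(\Lambda+d+1)$ for every $a$.
\end{lemma}

\subsection{Design and Analysis of the Adversary}
In this subsection $\X=\B$, so $D=2$. All costs are linear, all constraints are affine, and both are $1$-Lipschitz. It suffices to treat deterministic policies. Indeed, suppose a randomized policy meets the regret bound in expectation on every fixed input. Its mean action defines a deterministic policy that meets the bound on linear costs. By Jensen's inequality, the CCV of the mean policy on a fixed input is at most the expected CCV of the original.

\subsubsection{Escalating cost functions}
Fix $\delta>0$ and $C\ge0$. Let $I_1,\dots,I_J$ be disjoint intervals, in increasing order, with right endpoints $t_k$ and capacities at least $4C/\delta$. By monotonicity of the norms, there is a probability vector $\gamma^k$ supported on $I_k$ with
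\begin{equation}\label{eq:profile}
4C\,A_{t_k}(\gamma^k)\le\delta .
\end{equation}
Choose $\lambda_1,\lambda_2,\ldots>0$ in turn, each so large that the vector $\zeta^k=\sum_{j<k}\lambda_j\gamma^j$ satisfies
\begin{equation}\label{eq:escalate}
2\|\zeta^k\|_1+2C\,A_{t_k}(\zeta^k)\le\lambda_k\delta/2 .
\end{equation}
This condition is homogeneous, so we may rescale to have $\max_k\lambda_k=1$. Given unit vectors $e^1,\dots,e^J$, set $f_t(x)=-\lambda_k\gamma^k_t\ip{e^k}{x}$ for $t\in I_k$, and $f_t=0$ on all other rounds.

Consider a $C$-adaptive policy, arbitrary constraints, and $u\in\X^\star_{t_k}$. The rounds before $I_k$ contribute at least $-2\|\zeta^k\|_1$ to the regret against $u$. Therefore
\[
\lambda_k\sum_{t\in I_k}\gamma_t^k\ip{e^k}{u-x_t}-2\|\zeta^k\|_1
\le 2C\big(A_{t_k}(\zeta^k)+\lambda_kA_{t_k}(\gamma^k)\big).
\]
Using \eqref{eq:profile} and \eqref{eq:escalate}, we obtain the inequality on which all our static lower bounds rest:
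\begin{equation}\label{eq:follow}
\sum_{t\in I_k}\gamma^k_t\ip{e^k}{x_t}\ \ge\ \ip{e^k}{u}-\delta\qquad\text{for all }k\text{ and all }u\in\X^\star_{t_k}.
\end{equation}

\subsubsection{One constraint per interval}
Let $\delta\le1/8$, and take a maximal set of unit vectors with pairwise distances at least $\sqrt{8\delta}$. Their pairwise inner products are at most $1-4\delta$. By maximality, the balls of radius $\sqrt{8\delta}$ around them cover the sphere. The projections of these balls cover the unit ball of $\R^{d-1}$, so there are at least $(8\delta)^{-(d-1)/2}$ vectors.

Multiply each vector by each radius $1-2\delta i$, for integers $0\le i\le1/(4\delta)$. List the resulting points by decreasing radius as $u^k=\rho_ke^k$, where $\|e^k\|=1$ and $\rho_k\ge1/2$. There are at least $(8\delta)^{-(d+1)/2}$ points, and
\begin{equation}\label{eq:packing}
\ip{e^k}{u^j}\le\rho_k-2\delta\qquad\text{for all }j>k .
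\end{equation}
Indeed, either $\rho_j\le\rho_k-2\delta$, or the radii agree and the left side is at most $\rho_k(1-4\delta)$.

Use the costs above with these directions, taking $J$ to be the smaller of $M_T(4C/\delta)$ and the number of points. On the first round of $I_k$ with $\ip{e^k}{x_t}\ge\rho_k-\delta$, reveal
\[
g_t(x)=\ip{e^k}{x}-(\rho_k-2\delta).
\]
On all other rounds, reveal $g_t=0$. The origin is always feasible. If $I_k$ contained no such round, then $u^k\in\X_{t_k}^\star$ by \eqref{eq:packing}, contradicting \eqref{eq:follow}. Thus every interval contributes at least $\delta$ to the CCV, and we have proved the following.

\begin{theorem}\label{thm:lower1}
For every budget, every $C\ge0$ and every $\delta\in(0,1/8]$, each $C$-adaptive policy on $\B$ has an input on which
\[
\CCV_T\ge\delta\min\big\{M_T(4C/\delta),\ (8\delta)^{-(d+1)/2}\big\}.
\]
\end{theorem}

\subsubsection{Many constraints per interval}
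In high dimension, one interval can yield more than constant violation. Take a power-mean budget, $C\ge1$ and $T\ge2$. Put $d_0=\lceil144\log T\rceil$, assume $d\ge2d_0$, and set
\[
n=\big\lceil(40C)^qT^{1-q/2}\big\rceil,\qquad J=\lfloor T/n\rfloor,\qquad
m=\min\{\lfloor n/10\rfloor,\ \lfloor d/d_0\rfloor-1\}\ge1 .
\]
Use $J$ intervals of length $n$ with uniform $\gamma^k$. Then $A_{t_k}(\gamma^k)\le T^{1/q-1/2}n^{-1/q}\le1/(40C)$, so \eqref{eq:profile} holds with $\delta=1/10$.

There are $J$ unit vectors in $\R^{d_0}$ whose pairwise inner products are at most $1/6$ in absolute value. Normalized random sign vectors work with positive probability, since by Hoeffding's inequality a given pair fails with probability at most $2e^{-d_0/72}\le2T^{-2}$. Reserve disjoint blocks $0,1,\dots,m$ of $d_0$ coordinates each, and let $e_i^k\in\R^d$ be the $k$-th of these vectors placed in block $i$. The cost direction on $I_k$ is $e^k=e_0^k$.

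On the $i$-th round of $I_k$ with $\ip{e_0^k}{x_t}\ge1/2$, for $i\le m$, choose a sign $\sigma_i^k$ with $\sigma_i^k\ip{e_i^k}{x_t}\le0$ and reveal
\[
g_t(x)=\frac12\left(\frac{\ip{e_0^k}{x}-1/4}{\sqrt m}-\sigma_i^k\ip{e_i^k}{x}\right).
\]
On all other rounds, reveal $g_t=0$. The origin is feasible, and each non-zero constraint is violated by at least $1/(8\sqrt m)$. Set any unused signs to $1$ and consider the unit vector
\[
u^k=\frac1{\sqrt2}\Big(e_0^k+\frac1{\sqrt m}\sum_{i=1}^m\sigma_i^ke_i^k\Big).
\]
A non-zero constraint from $I_k$ has $2\sqrt m\,g_t(u^k)=-1/4$. One from another interval has $2\sqrt m\,g_t(u^k)\le\frac{2}{6\sqrt2}-\frac14<0$. So $u^k$ is feasible, and by \eqref{eq:follow} the average of $\ip{e_0^k}{x_t}$ over $I_k$ is at least $1/\sqrt2-0.1>0.6$. If fewer than $m$ rounds reached $1/2$, this average would be at most $\frac12+\frac m{2n}\le0.55$. Hence all $m$ constraints are used in every interval, which gives our second lower bound.

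\begin{theorem}\label{thm:lower2}
With the parameters above, each $C$-adaptive policy on $\B$ has an input on which $\CCV_T\ge J\sqrt m/8$.
\end{theorem}

\subsection{Design and Analysis of the COCO Algorithm}
We return to a general body $\X$ and a general budget.

\medskip\hrule\medskip
\noindent\textbf{Pre-processing:} We translate and rescale the domain so that $0\in\X$ and $D=1$. In particular, $\X\subseteq\B$. The final bounds are multiplied by $D$. The costs are not normalized.
\medskip\hrule\medskip

Let $U_\theta(x)=\ip{\theta}{x}+\|x\|^2/2$. Algorithm~\ref{alg} runs in phases. Each phase has a scale $w$, a total gradient magnitude $S$, and a queue $Q$ that records violations. The body $K_t$ is never reset.

\begin{algorithm}[t]
\caption{Scale-Free Anytime Policy for COCO}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} decision set $\X$ and budget $(A_t)_{t\ge1}$.
\STATE \textbf{Parameters:} $b_t=1+\log t$ and $\beta_t=30\,d\,b_t^2$.
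\STATE \textbf{Initialization:} $K_1=\X$, $\theta_1=0$, $w=S=Q=0$.
\FOR{$t=1,2,\dots$}
\STATE Play the mean $x_t$ of the distribution $\mu_t$ on $K_t$ with density proportional to $e^{-\beta_tU_{\theta_t}}$.
\STATE If $g_t(x_t)>0$, set $a_t=\nabla g_t(x_t)/\|\nabla g_t(x_t)\|$ and $v_t=g_t(x_t)/\|\nabla g_t(x_t)\|$. Otherwise set $v_t=0$.
\IF{$v_t>t^{-2}$}
\STATE \emph{Cut:} $K_{t+1}=\{x\in K_t:\ip{a_t}{x-x_t}\le-v_t/2\}$ and $c_t=\beta_t^{-1}+v_t^2$.
\ELSE
\STATE $K_{t+1}=K_t$ and $c_t=0$.
\ENDIF
\STATE $S\gets S+G_t$ and $Q\gets Q+c_t$.
\IF{$A_t>w$ or $Q\ge315$}
\STATE \emph{End the phase:} $w\gets2\max\{w,A_t\}$, $S\gets0$, $Q\gets0$, $\theta_{t+1}=0$.
\ELSE
\STATE $\theta_{t+1}=\theta_t+\ell_t/w$ if $S>w$, and $\theta_{t+1}=\theta_t$ otherwise.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $u\in\X_t^\star$. If $\tau\le t$ and $g_\tau(x_\tau)>0$, convexity gives $\nabla g_\tau(x_\tau)\ne0$ and $\ip{a_\tau}{u-x_\tau}\le-v_\tau$. Hence $v_\tau\le1$, and $u$ satisfies every cut up to time $t$ with slack at least $1/(2t^2)$. It follows that
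\begin{equation}\label{eq:fat}
K_{t+1}\supseteq u+\frac{1}{2t^2}(\X-u).
\end{equation}
In particular, each $\mu_t$ is well defined.

\subsubsection{Time-varying Lyapunov functions}
Let $\nu$ be the uniform probability measure on $\X$, and define
\[
\Psi(K,\theta,\beta)=-\frac1\beta\log\int_Ke^{-\beta U_\theta}\,d\nu,
\qquad \Phi_t(\theta)=\Psi(K_t,\theta,\beta_t).
\]
Note that $\Phi_t(0)\ge0$. Put $\epsilon_t=1/b_t-1/b_{t+1}$, so that $\sum_t\epsilon_t\le1$. Lemma~\ref{lem:temp} in the Appendix shows that, for $\|\theta\|\le\sqrt t$ and $u\in\X_t^\star$,
\begin{equation}\label{eq:range}
\Psi(K_{t+1},\theta,\beta_t)-\epsilon_t\ \le\ \Phi_{t+1}(\theta)\ \le\ \ip{\theta}{u}+2 .
\end{equation}
On a cut, (F1) gives $\mu_t(K_{t+1})\le1-1/e$, and (F2) with Chernoff's bound gives $\mu_t(K_{t+1})\le e^{-\beta_tv_t^2/8}$. Therefore
\[
-\frac{\log\mu_t(K_{t+1})}{2\beta_t}\ge\max\Big\{\frac1{5\beta_t},\frac{v_t^2}{16}\Big\}\ge\frac{c_t}{21}.
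\]
On other rounds, $\mu_t(K_{t+1})=1$ and $c_t=0$. For any $y$, the Cauchy--Schwarz inequality and (F2) now give
\begin{align*}
\Psi(K_{t+1},\theta_t+y,\beta_t)-\Phi_t(\theta_t)
&=\ip{y}{x_t}-\frac1{\beta_t}\log\E_{\mu_t}\big[\mathbf 1_{K_{t+1}}e^{-\beta_t\ip{y}{x-x_t}}\big]\\
&\ge\ip{y}{x_t}-\frac{\log\mu_t(K_{t+1})}{2\beta_t}-\|y\|^2 .
\end{align*}
Combining this with \eqref{eq:range}, we obtain the drift inequality
\begin{equation}\label{eq:drift}
\Phi_{t+1}(\theta_t+y)-\Phi_t(\theta_t)\ge\ip{y}{x_t}-\|y\|^2+\frac{c_t}{21}-\epsilon_t
\qquad\text{whenever }\|\theta_t+y\|\le\sqrt t .
\end{equation}

\subsubsection{The Regret Decomposition Inequality}
Call round $t$ an \emph{overflow} if $A_t$ exceeds the scale of its phase. Only the last round of a phase can be an overflow. Consider a phase with scale $w$ that starts at round $s$. Let $t$ be one of its rounds that is not an overflow, and let $Q(t)=\sum_{\tau=s}^tc_\tau$.

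Suppose $w>0$. For $\tau\in[s,t]$, set $y_\tau=\ell_\tau/w$ if $\sum_{i=s}^\tau G_i>w$, and $y_\tau=0$ otherwise. Then $\theta_\tau=\sum_{i=s}^{\tau-1}y_i$ and $\sum_\tau\|y_\tau\|^2\le A_t^2/w^2\le1$. In particular, $\|\theta_\tau+y_\tau\|\le\sqrt\tau$. Summing \eqref{eq:drift}, and using \eqref{eq:range} and $\Phi_s(0)\ge0$, we get
\[
\sum_{\tau=s}^t\ip{y_\tau}{x_\tau-u}+\frac{Q(t)}{21}\le4 .
\]
The rounds whose gradients were ignored have total magnitude at most $w$. Hence
\begin{equation}\label{eq:decomp}
\sum_{\tau=s}^t\ip{\ell_\tau}{x_\tau-u}+\frac{w\,Q(t)}{21}\le5w\qquad\text{for all }u\in\X_t^\star .
\end{equation}
This also holds when $w=0$, since then all the $\ell_\tau$ involved vanish.

By \eqref{eq:decomp}, a phase of scale $w$ contributes at most $5w$ to the regret, apart from a possible overflow round. If it ends without an overflow, then $Q\ge315$ and it contributes at most $-10w$. This cancels the bound $5\cdot2w$ for the next phase. The first phase has scale zero. It remains to pay for each overflow $\tau$ and the phase after it, which together cost at most $G_\tau+5\cdot2A_\tau\le11A_\tau$. The value of $A_\tau$ at least doubles between overflows, so $\Reg_t\le22A_t$ for every $t$.

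\subsubsection{Bounding the CCV}
We have $(g_\tau(x_\tau))^+\le Gv_\tau$, and the rounds without a cut contribute at most $\sum_\tau\tau^{-2}\le2$ to $\sum_\tau v_\tau$. Since $c_\tau\le2$, the $c_\tau$ of any one phase sum to at most $317$. Fix $t$ and consider rounds $\tau\le t$.

Suppose $\theta_\tau\ne0$ in a phase that started at $s$. Then $A_{\tau-1}\le w$ and $\sum_{i=s}^{\tau-1}G_i\ge w\max\{1,\|\theta_\tau\|\}$. Therefore
\begin{equation}\label{eq:cap}
\mathrm{cap}([s,\tau-1])\ge\max\{1,\|\theta_\tau\|\}.
\end{equation}
So at most $M_t(1)$ phases contain a round with $\theta_\tau\ne0$. On the rounds with $\theta_\tau=0$, apply \eqref{eq:drift} with $y=0$. On the others, \eqref{eq:range} and $K_{\tau+1}\subseteq K_\tau$ give $\Phi_{\tau+1}(0)\ge\Phi_\tau(0)-\epsilon_\tau$. Summing, and using $\Phi_{t+1}(0)\le2$, we find that the rounds with $\theta_\tau=0$ have $\sum c_\tau\le63$. In total,
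\begin{equation}\label{eq:queue}
\sum_{\text{cuts }\tau\le t}\big(\beta_\tau^{-1}+v_\tau^2\big)\le317\,\big(1+M_t(1)\big).
\end{equation}

For low dimensions we also count the cuts. Fix $r\ge1$. By \eqref{eq:cap}, the cuts with $\|\theta_\tau\|>r$ lie in at most $M_t(r)$ phases, so there are at most $317\beta_tM_t(r)$ of them. For a cut with $\|\theta_\tau\|\le r$, the function $\beta_\tau U_{\theta_\tau}$ is $2\beta_tr$-Lipschitz on $\X$. Since the cut excludes $x_\tau$, Lemma~\ref{lem:depth} gives
\begin{equation}\label{eq:deep}
h_{K_\tau}(a_\tau)-h_{K_{\tau+1}}(a_\tau)\ge\frac{W_{K_\tau}(a_\tau)}{3\beta_tr}.
\end{equation}
Group the rounds into stages according to the integer $i$ with $\nu(K_\tau)\in(2^{-i-1},2^{-i}]$. By \eqref{eq:fat}, there are at most $1+d\log_2(2t^2)\le3db_t$ stages.

Let $K$ be the first body of a stage. By John's theorem, there are affine coordinates in which $\B/d\subseteq K\subseteq\B$. Inequality \eqref{eq:deep} compares two differences of values of one linear functional, so it remains true in these coordinates. For a unit vector $a$, let $\Sigma$ be the largest $(d-1)$-volume of a section of $K$ orthogonal to $a$. The two cones over this section show that $\mathrm{vol}(K)\ge\Sigma\,W_K(a)/d$. Within the stage, $\mathrm{vol}(K)/2\le\mathrm{vol}(K_\tau)\le\Sigma\,W_{K_\tau}(a)$. Hence $W_{K_\tau}(a)\ge W_K(a)/(2d)\ge d^{-2}$. By Lemma~\ref{lem:caps}, the stage contains at most $(27d^2\beta_tr)^{(d+1)/2}$ cuts satisfying \eqref{eq:deep}.

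With $L_t=81d^3b_t\beta_t=O(d^4b_t^3)$, the total number of cuts up to time $t$ is therefore at most
\[
N_t(r)=L_tM_t(r)+(L_tr)^{(d+1)/2}.
\]
We can now bound the sum of $v_\tau$ over the cuts in three ways. The first applies the Cauchy--Schwarz inequality to \eqref{eq:queue}. The second combines \eqref{eq:queue} with $v_\tau\le\sqrt{\beta_\tau}\,c_\tau/2$. The third applies Lemma~\ref{lem:caps} in the original coordinates with $\Delta_\tau=v_\tau/2$, which is valid because $x_\tau\in K_\tau$. We collect the results below.

\begin{theorem}\label{thm:upper}
For every budget, every $t\ge1$ and every $r\ge1$, Algorithm~\ref{alg} satisfies $\Reg_t\le22DA_t$ and
\[
\frac{\CCV_t}{GD}\le2+\min\Big\{18\sqrt{t\,(1+M_t(1))},\ \ 159\sqrt{\beta_t}\,(1+M_t(1)),\ \ 18\,N_t(r)^{\frac{d-1}{d+1}}\Big\}.
\]
\end{theorem}

\subsection{Matching the Bounds}
We first note that $\CCV_T^\star\ge1$. To see this, take $g_1(x)=1+\ip{a}{x}$ for a unit vector $a$ with $\ip{a}{x_1}\ge0$.

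Put $\delta=4CH_T^{-2/(d+1)}$. If $\delta\le1/8$, Theorem~\ref{thm:lower1} gives $\CCV_T^\star\ge4C(32C)^{-(d+1)/2}H_T^{(d-1)/(d+1)}$. Otherwise $H_T<(32C)^{(d+1)/2}$, and the bound $\CCV_T^\star\ge1$ is of the same order. In the other direction, take $r=(1+H_T)^{2/(d+1)}$ in Theorem~\ref{thm:upper}. By the definition of the index, $M_T(r)\le H_T$, so $N_T(r)\le2L_T^{(d+1)/2}(1+H_T)$. This proves our general characterization.

\begin{theorem}\label{thm:index}
Fix $d\ge2$ and $C\ge22$. For every budget,
\[
\CCV_T^\star=\tilde\Theta\Big((1+H_T)^{\frac{d-1}{d+1}}\Big).
\]
The hidden constants and powers of $\log T$ depend only on $d$ and $C$, and the lower bound has no logarithmic loss.
\end{theorem}

For power means, the bounds match in all dimensions simultaneously. The calculation is in Appendix~\ref{app:rates}.

\begin{theorem}\label{thm:rates}
Fix $C\ge22$. For every power-mean budget and all $d,T\ge2$,
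\[
\CCV_T^\star=\tilde\Theta\Big(\min\big\{\sqrt d\;T^{\alpha},\ T^{(2+q)/4}\big\}\Big),
\qquad\alpha=\frac{q(d-1)}{2(d+1+2q)} .
\]
The hidden constants depend only on $C$, and the hidden powers of $\log T$ are absolute. Moreover, $\CCV_T^\star=\Omega(T^\alpha)$ always, and $\CCV_T^\star=\Theta(T^{(2+q)/4})$ when $d\ge300\,T^{1-q/2}\log T$.
\end{theorem}

\begin{remark}
For $p=2$ we have $\alpha=(d-1)/(d+5)$. Either $d\le\log T$ or $T^\alpha\ge e^{-6}T$, so the rate simplifies to $\tilde\Theta(T^\alpha)$. Thus the \textsf{AdaGrad} regret bound is compatible with $\tilde O(\sqrt T)$ violation exactly when $d\le7$.
\end{remark}

\begin{remark}
Knowing the horizon does not help. Suppose a policy meets the regret bound only at a known time $T$. Padding the input with zero functions shows that it is $C$-adaptive, for $t\le T$, to the norms $T^{1/2-1/p}\|\cdot\|_p$. The proof of the lower bound in Theorem~\ref{thm:rates} uses only that $A_t$ is at most this norm.
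\end{remark}

\begin{remark}
The magnitudes of our hard costs span a super-polynomial range, and this is unavoidable. Let $\rho$ be the ratio of $\max_{\tau\le t}G_\tau$ to the first non-zero $G_\tau$. A phase that ends without an overflow has linearized regret at most $-10w$, so $10w\le\sum_\tau G_\tau$. For a power-mean budget, all scales up to time $t$ are thus at most $2t\max_\tau G_\tau$. Hence at most $1+\log_2(t\rho)$ phases have $w>0$, and this number can replace $M_t(1)$ in \eqref{eq:queue}.
\end{remark}

\section{Extension to Dynamic Regret Bounds}\label{sec:dyn}
Let $x_t^\star$ be a minimizer of $f_t$ subject to $g_t\le0$, which the learner computes after round $t$. Let $\mathcal P_t=\sum_{\tau=2}^t\|x_\tau^\star-x_{\tau-1}^\star\|$. Call a non-decreasing weight $\psi:[0,\infty)\to(0,\infty)$ \emph{attainable} if, for every $\X$, there are a policy and a constant $C$ such that
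\[
\sum_{\tau\le t}\big(f_\tau(x_\tau)-f_\tau(x_\tau^\star)\big)\le C\sqrt{\sum_{\tau\le t}\psi(\mathcal P_\tau)\,G_\tau^2}
\qquad\text{for every input and every }t .
\]

\begin{theorem}\label{thm:dyn}
The weight $\psi$ is attainable if and only if $\int_0^\infty ds/\psi(s)<\infty$. In that case it is attainable together with $\CCV_t\le G(D+\mathcal P_t)$.
\end{theorem}
\begin{proof}
For necessity, take $\X=[-1,1]$, $g_t=0$ and $f_t(x)=\sigma_tx/\psi(2t)$, where the sign $\sigma_t$ satisfies $\sigma_tx_t\ge0$. The dynamic regret is at least $Z_t=\sum_{\tau\le t}1/\psi(2\tau)$. Since $\mathcal P_\tau\le2\tau$, attainability gives $Z_t\le C\sqrt{Z_t}$. So $Z_t\le C^2$ for all $t$, and the integral converges.

For sufficiency, use the standard greedy rule $x_t=x_{t-1}^\star$ \citep[see][]{yang2016}, and put $\pi_t=\|x_t-x_t^\star\|\le D$. Round $t$ has regret at most $G_t\pi_t$ and violation at most $G\pi_t$. Since $\pi_t=\mathcal P_t-\mathcal P_{t-1}$ for $t\ge2$,
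\[
\sum_t\frac{\pi_t^2}{\psi(\mathcal P_t)}\le\frac{D^2}{\psi(0)}+D\int_0^\infty\frac{ds}{\psi(s)} .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{remark}
Theorem 5.1 of \citet{sarkar2025} states this bound with $\psi(s)=1+s$. By Theorem~\ref{thm:dyn}, no policy satisfies it. The proof there treats the step sizes as non-increasing, but they can grow when $\mathcal P_t$ does. The orders in their Theorem 5.3 remain attainable by the greedy rule, because $D+\mathcal P_t\le\sqrt{Dt(D+\mathcal P_t)}$.
\end{remark}

\section{A Tight Bound for Optimistic Algorithms}
Suppose the learner receives a prediction $\bar\ell_t$ of the cost gradient before round $t$. Let $\xi_t=\|\ell_t-\bar\ell_t\|$ and $\mathcal E_t(f)=\sum_{\tau\le t}\xi_\tau^2$.

\begin{theorem}\label{thm:opt}
For any $C$, a policy on $\B$ that guarantees $\Reg_t\le CD\sqrt{\mathcal E_t(f)}$ has $\CCV_T\ge\frac18T^{(d-1)/(d+1)}$ on some input with $G=1$ and exact cost predictions. Conversely, on every $\X$ there is a policy with $\Reg_t\le4D\sqrt{\mathcal E_t(f)}$ and $\CCV_t\le9GD\,t^{(d-1)/(d+1)}$ for all $t$.
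\end{theorem}
\begin{proof}
The costs in Theorem~\ref{thm:lower1} are linear and fixed in advance, so they can be predicted exactly. On such inputs the policy is $0$-adaptive. Apply that theorem with $M_T(0)=T$ and $\delta=T^{-2/(d+1)}/8$.

For the converse, pre-process as before and run optimistic follow-the-regularized-leader \citep{rakhlin2013} on shrinking sets. With $K_1=\X$ and $w_t=\sqrt{\mathcal E_{t-1}(f)}$, let
\[
F_t(x)=\sum_{\tau<t}\ip{\ell_\tau}{x}+\frac{w_t}2\|x\|^2,
\qquad x_t\in\arg\min_{x\in K_t}\big\{F_t(x)+\ip{\bar\ell_t}{x}\big\}.
\]
Whenever $v_t>0$, obtain $K_{t+1}$ by intersecting $K_t$ with $\{x:\ip{a_t}{x-x_t}\le-v_t\}$. This retains $\X_t^\star$, and Lemma~\ref{lem:caps} with $\Delta_t=v_t$ gives the CCV bound. By strong convexity, every $x\in K_{t+1}$ satisfies
\[
F_{t+1}(x)\ge F_t(x_t)+\ip{\ell_t}{x_t}+\frac{w_t}2\|x-x_t\|^2-\xi_t\|x-x_t\| .
\]
The last two terms sum to at least $-\xi_t^2/\max\{\xi_t,w_t\}\ge-\sqrt2\,\xi_t^2/\sqrt{\mathcal E_t(f)}$, where $0/0=0$. Telescoping $\min_{K_t}F_t$, and using $\min_{K_{t+1}}F_{t+1}\le F_{t+1}(u)$ for $u\in\X_t^\star$, gives $\Reg_t\le(\frac12+2\sqrt2)\sqrt{\mathcal E_t(f)}$.
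\end{proof}

\begin{remark}
Theorem 6.1 of \citet{sarkar2025} gives $O(\sqrt{\mathcal E_t(f)})$ regret and $\tilde O(\sqrt{\mathcal E_t(g)})$ CCV, where $\mathcal E_t(g)$ is the prediction error for the constraints. Its proof has an additive constant in the regret. Predicting zero constraint gradients gives $\mathcal E_T(g)\le T$ on our input. Since $(d-1)/(d+1)>1/2$ for $d\ge4$, no algorithm can remove that constant and keep the CCV bound in those dimensions.
\end{remark}

\section{Conclusion}
An unknown horizon costs little in COCO, while an unknown cost scale has a polynomial price. We determined this price for every norm-valued regret bound in fixed dimension, and for power means in all dimensions. Two questions remain. Our upper and lower bounds differ by polylogarithmic factors in low and intermediate dimensions. Also, Algorithm~\ref{alg} uses the exact mean of a log-concave distribution, and we do not know whether a gradient method can attain the same rates.

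\appendix
\section{Supporting Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
Let $\omega$ be the volume of the unit ball of $\R^{d-1}$, and let $z_i$ maximize $\ip{a_i}{\cdot}$ on $K_i$. The open cap of height $\Delta_i$ of the ball $z_i+\B$, in direction $a_i$, lies in $(K_i+\B)\setminus(K_{i+1}+\B)$. These caps are therefore disjoint subsets of $2\B$, whose volume is at most $2^{d+1}\omega$. The $i$-th cap contains a cone of height $\Delta_i$ and base radius $\sqrt{2\Delta_i-\Delta_i^2}\ge\sqrt{\Delta_i}$. So its volume is at least $\omega\Delta_i^{(d+1)/2}/d$. It follows that $\sum_i\Delta_i^{(d+1)/2}\le d\,2^{d+1}\le3^{d+1}$. The last claim is H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Let $z$ minimize $\ip{a}{\cdot}$ on $K$. Write a random point as $x=z+\rho(y-z)$, where $y$ is the far endpoint of the chord from $z$ through $x$. Given $y$, the variable $\rho\in[0,1]$ has density proportional to $\rho^{d-1}e^{-V(z+\rho(y-z))}$. The ratio of this function to $\rho^{d-1+\Lambda}$ is non-increasing, since its logarithmic derivative is at most $\Lambda-\Lambda/\rho\le0$ almost everywhere. Hence $\E\rho\le(d+\Lambda)/(d+\Lambda+1)$. Since $\ip{a}{x-z}\le\rho W_K(a)$, we conclude that
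\[
h_K(a)-\ip{a}{\bar x}=W_K(a)-\E\ip{a}{x-z}\ge\frac{W_K(a)}{\Lambda+d+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:temp}
Both inequalities in \eqref{eq:range} hold for $\|\theta\|\le\sqrt t$ and $u\in\X_t^\star$.
\end{lemma}
\begin{proof}
By the Gibbs variational formula,
\begin{equation}\label{eq:gibbs}
\Psi(K,\theta,\beta)=\min_\mu\big\{\E_\mu U_\theta+\beta^{-1}\mathrm{KL}(\mu\|\nu)\big\},
\end{equation}
where $\mu$ ranges over the probability measures on $K$. The minimizer has density proportional to $e^{-\beta U_\theta}$. Taking $\mu$ uniform on the right side of \eqref{eq:fat} gives
\[
\Phi_{t+1}(\theta)\le\ip{\theta}{u}+\frac{\sqrt t}{2t^2}+\frac12+\frac{d\log(2t^2)}{\beta_{t+1}}\le\ip{\theta}{u}+2 .
\]

For the other inequality, let $\mu$ be the minimizer in \eqref{eq:gibbs} for $(K_{t+1},\theta,\beta_{t+1})$. The function $V=\beta_{t+1}U_\theta$ is $\Lambda$-Lipschitz on $\X$ with $\Lambda=2\sqrt t\,\beta_{t+1}\ge d$. Let $z$ minimize $V$ on $K_{t+1}$. Then $V\le V(z)+d$ on $z+(d/\Lambda)(K_{t+1}-z)$. Hence $d\mu/d\nu\le(e\Lambda/d)^d/\nu(K_{t+1})$ everywhere. Using \eqref{eq:fat} and $\log b_{t+1}\le\log(t+1)$,
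\[
\mathrm{KL}(\mu\|\nu)\le d\log\big(120e\,t^{5/2}b_{t+1}^2\big)\le6d\,b_{t+1}.
\]
Substituting the same $\mu$ in \eqref{eq:gibbs} with $\beta=\beta_t$, we obtain
\[
\Psi(K_{t+1},\theta,\beta_t)-\Phi_{t+1}(\theta)
\le6d\,b_{t+1}\Big(\frac1{\beta_t}-\frac1{\beta_{t+1}}\Big)
=\frac15\Big(1+\frac{b_{t+1}}{b_t}\Big)\epsilon_t\le\epsilon_t .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
By H\"older's inequality, an interval $I$ that ends at $t\le T$ has $\mathrm{cap}(I)^q=|I|\,t^{q/2-1}$. This is at least $|I|\,T^{q/2-1}$ and at most $\sum_{\tau\in I}\tau^{q/2-1}$. Consequently, for $r\ge1$,
\begin{equation}\label{eq:M}
\Big\lfloor\frac{T^{q/2}}{2r^q}\Big\rfloor\le M_T(r)\le\frac{2T^{q/2}}{r^q}.
\end{equation}
Put $z=T^{q/(d+1+2q)}\ge1$. Then $T^\alpha=z^{(d-1)/2}$ and $T^{q/2}=z^{q+(d+1)/2}=z^{1+q}\,T^\alpha$.

\paragraph{Lower bound.}
Apply Theorem~\ref{thm:lower1} with $\delta=1/(8z)$. By \eqref{eq:M},
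\[
\CCV_T^\star\ge\frac1{8z}\Big\lfloor\frac{z^{(d+1)/2}}{2(32C)^q}\Big\rfloor .
\]
If the floor is positive, this is $\Omega(T^\alpha)$. Otherwise $T^\alpha=O(1)$, and $\CCV_T^\star\ge1$ gives the same conclusion. This settles the case $d<2d_0$, where $\sqrt d=O(\sqrt{\log T})$.

For $d\ge2d_0$, apply Theorem~\ref{thm:lower2}. We have $n=\Theta(T^{1-q/2})$ and $m\ge\min\{n/20,\,d/(3d_0)\}$. If $n>T$, then $T=O(1)$ and $\CCV_T^\star\ge1$ suffices. Otherwise $J\ge T/(2n)$, and
\[
\CCV_T^\star=\Omega\Big(\min\big\{T^{q/2}\sqrt{d/\log T},\ T^{(2+q)/4}\big\}\Big).
\]
Since $T^{q/2}\ge T^\alpha$, this proves the lower bound. When $d\ge300\,T^{1-q/2}\log T$, we have $d\ge2d_0$ and the minimum equals its second term.

\paragraph{Upper bound.}
By \eqref{eq:M}, the first two bounds of Theorem~\ref{thm:upper} are
\[
O\big(T^{(2+q)/4}\big)\qquad\text{and}\qquad O\big(\sqrt d\,z^{1+q}\,T^\alpha\log T\big).
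\]
It remains to show that $\CCV_T=\tilde O(\sqrt d\,T^\alpha)$. If $d\ge\log T$, then $z^{1+q}\le T^{6/d}\le e^6$, and the second bound suffices. If $d<\log T$, then $L_T=O(\log^7T)$. In that case the second bound again suffices when $z\le L_T$. When $z>L_T$, take $r=z/L_T$ in the third bound. By \eqref{eq:M}, $N_T(r)\le3L_T^3z^{(d+1)/2}$, so $\CCV_T=O(L_T^3\,T^\alpha)$. \qed

\end{document}
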